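# Interpolation-based Q-learning Is Polynomially Universal for Symmetric Convex Value Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted reinforcement learning with finitely many actions when the only prior knowledge is that, for each action, the optimal Q function belongs to a given class of bounded functions of the state. The class is assumed to be convex and symmetric and to contain the constant function 1. The dynamics are arbitrary. Suppose that some algorithm, which may know the transition probabilities and revisit earlier states, finds a near-optimal policy from a number of samples polynomial in the number of actions, the horizon and the inverse accuracy. We prove that the state space then has polynomial packing numbers in the metric induced by the class. Consequently an optimistic form of interpolation-based Q-learning, which needs only restarts, also has polynomial sample complexity. The main new ingredient is a lower bound in fixed dimension. Even if the optimal Q function of each action is a separable quadratic polynomial on $[0,1]^d$, problems with horizon $H$ and $H^{O(\log d)}$ actions can require $H^{d/2-O(\log d)}$ samples at an accuracy of order $H^{-4}$.

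## 1. Introduction

Convergence proofs for value-based learning in large state spaces have long favored function approximators that average. Gordon (1995) and Tsitsiklis and Van Roy (1996) showed that non-expansions keep value iteration stable. Szepesvári and Smart (2004) proved that Q-learning converges when the approximator is a non-expansion that interpolates its parameters at a set of basis points. Such methods typically need enough basis points to cover the state space.

In supervised learning, linear architectures, kernels and smoothness classes can generalize from far fewer examples than a cover would contain. One may therefore hope that, for some of these classes, a better reinforcement learning algorithm is efficient where covering is not. We show that there is no such class among the symmetric convex ones, if efficiency means polynomial sample complexity and nothing is assumed about the dynamics.

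Let $\mathcal F$ be a class of functions from the state space $\mathcal X$ to $[-1,1]$. The learner is promised that $Q^*(\cdot,a)\in\mathcal F$ for every action $a$. The class induces the pseudometric

$$\rho(x,y)=\sup_{f\in\mathcal F}|f(x)-f(y)|.$$

We write $N(\varepsilon)$ for the largest size, possibly infinite, of a set of states whose pairwise distances exceed $\varepsilon$.

Our reference algorithm adds a basis point whenever the current state $X_t$ is farther than $\kappa$ from all earlier ones. After taking action $A_t$ and observing the reward $R_t$ and the next state $Y_t$, it updates the parameter of a nearby basis point $i$ by

$$\Delta\theta_{i,A_t}=\alpha\big(R_t+\gamma V_t(Y_t)+3\kappa-\theta_{i,A_t}\big). \tag{1}$$

Here $V_t$ is the current value estimate and $3\kappa$ is an exploration bonus. The algorithm uses nothing about $\mathcal F$ except $\rho$.

Our main result is Theorem 4.7. Let $\mathcal F$ be convex and symmetric and contain the constant 1. Suppose that for all $K$, $H$ and $\varepsilon$, some learner finds an $\varepsilon$-optimal policy from $(BKH/\varepsilon)^c$ samples in every such problem with at most $K$ actions and horizon at most $H$. The number $B$ may be any measure of the size of the class. The learner may know the transition probabilities and may return to any state that it has visited. Then

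$$N(\varepsilon)\le (B/\varepsilon)^C,$$

where $C$ depends only on $c$. It follows that (1) has polynomial sample complexity too.

Lower bounds that are exponential in the number of features cannot give this conclusion. With $d$ features the packing number can be of order $\varepsilon^{-d}$, so we have to exclude sample complexities such as $2^d\,\mathrm{poly}(K,H,1/\varepsilon)$. Theorem 4.3 does so, by building a consistency check from the theory of interactive proofs into the transitions. The rest of the argument shows that every class with large packing numbers supports either this construction or a search for a hidden leaf in a binary tree.

## 2. Definitions

The state space $\mathcal X$ is a measurable space in which points are measurable. The functions in $\mathcal F$ and the functions $\rho(\cdot,y)$ are assumed to be measurable. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1\{\cdot\}$ for an indicator.

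An MDP $(\mathcal X,\mathcal A,P,r,\gamma)$ has a finite action set, with every action available in every state, and a start state $x_0$. The observed rewards lie in $[-1,1]$ and have mean $r(x,a)$. The optimal action-value function $Q^*$ is the unique bounded solution of

$$Q(x,a)=r(x,a)+\gamma\int\max_b Q(y,b)\,dP(y|x,a), \tag{2}$$

and $V^*=\max_aQ^*(\cdot,a)$. A policy $\pi$ is *$\varepsilon$-optimal* if $V^\pi(x_0)\ge V^*(x_0)-\varepsilon$. The MDP is *realizable* if $Q^*(\cdot,a)\in\mathcal F$ for every $a$. No relation between the functions of different actions is assumed.

Every learner knows $\mathcal F,\mathcal A,\gamma,x_0$ and $\varepsilon$. An *on-line learner* either acts in the current state or restarts from $x_0$. An *informed learner* is also told $P$, and may sample a transition from any state that it has seen.

Let $m(K,H,\varepsilon)$ be the least $T$ for which some informed learner does the following. In every realizable MDP with $|\mathcal A|\le K$ and $1/(1-\gamma)\le H$, it samples at most $T$ transitions and returns an $\varepsilon$-optimal policy with probability at least $2/3$. This quantity is non-decreasing in $K$ and $H$ and non-increasing in $\varepsilon$. We take $K,H\ge2$ and $0<\varepsilon\le1/2$. Our lower bounds concern informed learners, while our algorithm is on-line.

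The normalization $|Q^*|\le1$ is only a convenience. If instead $Q^*(\cdot,a)\in H\mathcal F$, dividing the rewards by $H$ gives our setting with $\varepsilon/H$ in place of $\varepsilon$.

## 3. Interpolation with Adaptive Basis Points

The algorithm keeps a list of basis points $x^1,x^2,\dots$, initially empty, and a parameter $\theta_{i,a}$ for each basis point and action. Let $i(x)$ be the first index with $\rho(x,x^i)\le\kappa$. Define

$$F_\theta(x,a)=\theta_{i(x),a},$$

and put $F_\theta(x,a)=2$ if there is no such index. For a fixed list, $\theta\mapsto F_\theta$ is a non-expansion in the sup-norm. The basis points will be more than $\kappa$ apart, so $F_\theta(x^i,a)=\theta_{i,a}$. Thus $F$ is an interpolative non-expansion in the sense of Szepesvári and Smart (2004), and it has at most $N(\kappa)$ basis points.

Write $Q_t=F_{\theta_t}$, and let $V_t$ be $\max_aQ_t(\cdot,a)$ clipped to $[-1,1]$. Let $\pi_t$ be greedy for $Q_t$, with ties broken in a fixed order. The first episode starts at $X_0=x_0$. For $t=0,\dots,T-1$ the algorithm proceeds as follows.

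1. If $i(X_t)$ is undefined, it appends $X_t$ to the list with all parameters equal to 2. This does not change $Q_t$.
2. It takes the action $A_t=\pi_{\tau(t)}(X_t)$, where $\tau(t)$ is the starting time of the current episode.
3. It applies (1) with $i=i(X_t)$.
4. With probability $\gamma$ it continues from $X_{t+1}=Y_t$. Otherwise it starts a new episode at $X_{t+1}=x_0$.

The output is $\pi_t$ for an independent, uniformly chosen $t<T$.

The next result is a discounted variant of known guarantees for optimistic Q-learning with aggregated states (Jin et al., 2018; Dong et al., 2019). We include a proof for completeness.

**Theorem 3.1.** *Let $\kappa=\varepsilon/(36H)$ and assume that $N=N(\kappa)$ is finite. Put*

$$Z=KN/\kappa,\qquad \alpha=\frac{\kappa^2}{200\ln Z},\qquad T=\left\lceil 200\,KN\kappa^{-3}\ln Z\right\rceil .$$

*In every realizable MDP with $|\mathcal A|\le K$ and $1/(1-\gamma)\le H$, the output is $\varepsilon$-optimal with probability at least $2/3$.*

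*Proof.* All parameters stay in $[-2,3]$, so one step changes $Q_t$ and $V_t$ by at most $5\alpha$.

We first establish optimism. The variables $\xi_t=R_t+\gamma V^*(Y_t)-Q^*(X_t,A_t)$ are martingale differences bounded by 3. Fix $i\le N$, an action $a$ and $k\le T$. Let $t_j$ be the time of the $j$th update of $\theta_{i,a}$, and put $\xi_{t_j}=0$ if this update never occurs. The weights $\alpha(1-\alpha)^{k-j}$ have sum of squares at most $\alpha$. By Azuma's inequality,

$$\sum_{j\le k}\alpha(1-\alpha)^{k-j}\xi_{t_j}\ge-\kappa \tag{3}$$

except with probability $e^{-\kappa^2/(18\alpha)}\le Z^{-11}$. Since $T\le Z^6$, the event $\Omega$ that (3) holds for all $i,a,k$ has probability at least $1-\kappa$.

On $\Omega$ we have $Q_t\ge Q^*$, and hence $V_t\ge V^*$, for all $t$. Indeed, suppose that this holds up to the $k$th update of $\theta_{i,a}$. The target in the $j$th update is then at least $Q^*(x^i,a)+2\kappa+\xi_{t_j}$, and the initial value is at least $Q^*(x^i,a)+2\kappa$. By (3), the new parameter is at least $Q^*(x^i,a)+\kappa$. This dominates $Q^*(x,a)$ whenever $i(x)=i$.

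Now define

$$G_t=V^*(X_t)-Q^*(X_t,A_t),\qquad u_t=V_t-V^*,$$
$$D_t=Q_t(X_t,A_t)-R_t-\gamma V_t(Y_t)-3\kappa .$$

The total decrease of the parameters is $\alpha\sum_{t<T}D_t\le4KN$, so $\sum_{t<T}D_t\le4\kappa T$. Also,

$$\mathbb ED_t=\mathbb E\big[(Q_t-Q^*)(X_t,A_t)-\gamma u_t(Y_t)\big]-3\kappa .$$

The action $A_t$ is greedy for $Q_t$ up to an error of $10\alpha(t-\tau(t))$, and $\mathbb E(t-\tau(t))\le H$. Moreover, $\max_aQ_t(\cdot,a)$ is at least $V_t$ on $\Omega$ and at least $V_t-1$ always. Therefore

$$\mathbb E(Q_t-Q^*)(X_t,A_t)\ge \mathbb Eu_t(X_t)+\mathbb EG_t-10\alpha H-\kappa .$$

The restart rule and the bound $\mathbb Eu_t(x_0)\ge-2\kappa$ give

$$\mathbb Eu_{t+1}(X_{t+1})\ge\gamma\,\mathbb Eu_t(Y_t)-2\kappa-5\alpha .$$

Combining the last three displays and using $15\alpha H\le\kappa$, we get

$$\mathbb EG_t\le \mathbb ED_t+\mathbb Eu_{t+1}(X_{t+1})-\mathbb Eu_t(X_t)+7\kappa .$$

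Hence $\sum_{t<T}\mathbb EG_t\le11\kappa T+4$.

The loss $V^*(x_0)-V^{\pi_t}(x_0)$ equals the expected sum of the gaps $G$ over an episode played with $\pi_t$. An episode starts at time $t$ with probability at least $1/H$, independently of $Q_t$. Completing the last episode would add at most $2H$ to the expected sum of the gaps. The expected loss of the output is therefore at most

$$\frac HT\,(11\kappa T+4+2H)\le12H\kappa=\varepsilon/3 .$$

Markov's inequality finishes the proof. □

## 4. Main Results

Our lower bounds fix the transitions, prescribe a random function $Q_s$, and read off the rewards from (2):

$$r_s(x,a)=Q_s(x,a)-\gamma\int\max_bQ_s(y,b)\,dP(y|x,a). \tag{4}$$

The aim is to make the best action depend on $s$ while each individual reward hardly does.

**Lemma 4.1.** *Let $\mathcal X_0\subset\mathcal X$ be a finite set containing $x_0$, and let all transitions of $P$ lead into $\mathcal X_0$. Let $s$ be a random variable with finitely many values, and suppose that $|Q_s|\le1/2$ and $Q_s(\cdot,a)\in\mathcal F$ for all $s$ and $a$. Assume the following.*

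*(i) There is a non-random function $\bar r$ with $\mathbb E|r_s(x,a)-\bar r(x,a)|\le\delta$ on $\mathcal X_0\times\mathcal A$.*

*(ii) For each $s$ there is an action $a(s)$ with $Q_s(x_0,a(s))\ge Q_s(x_0,a)+\Delta$ for all $a\ne a(s)$. No action equals $a(s)$ with probability greater than $1/2$.*

*If $|\mathcal A|\le K$ and $1/(1-\gamma)\le H$, then $m(K,H,\Delta/3)\ge1/(3\delta)$.*

*Proof.* Use rewards in $\{-1,1\}$ with mean $r_s$. By (2) and (4), the resulting MDP has $Q^*=Q_s$, so it is realizable. We may clip $\bar r$ to $[-1,1]$.

Run a learner with budget $T$ once with mean rewards $r_s$ and once with mean rewards $\bar r$. Until the runs differ, use the same internal randomness and the same next states, and generate both rewards from the same uniform variable. The second run is independent of $s$. By (i), the runs differ with probability at most $T\delta/2$.

A $(\Delta/3)$-optimal policy must start with $a(s)$ with probability at least $2/3$. By (ii), the output of the second run has this property with probability at most $1/2$. A successful learner thus satisfies $2/3\le1/2+T\delta/2$. □

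We will specify transitions only on $\mathcal X_0$, and let all other states lead to $x_0$. We will also use the following observation. If every $Q_s$ is changed by at most $\kappa$ on $\mathcal X_0\times\mathcal A$, then (i) and (ii) continue to hold with

$$\delta+2\kappa\quad\text{and}\quad\Delta-2\kappa \tag{5}$$

in place of $\delta$ and $\Delta$.

### 4.1. A Lower Bound in Fixed Dimension

Let $\mathcal Q_d$ be the class of *separable quadratics* on $[0,1]^d$, that is, of the functions

$$c_0+\sum_{i=1}^d\big(c_ix_i+c_{d+i}x_i^2\big),\qquad \sum_{i=0}^{2d}|c_i|\le1 .$$

In the next construction the agent spells out a guess of a hidden word $s$. Only a completely correct guess produces an unusual reward. Ordinarily the value of a partial guess would be proportional to the indicator of a correct prefix, which is far from quadratic. Our transitions make a wrong guess incur just a quadratic penalty.

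**Proposition 4.2.** *Let $L,\ell,k\ge2$ be integers with $2^k>L$. Put $d=L+2k+4$ and $W=16kL^2\ell^2$. For $\mathcal F=\mathcal Q_d$, the hypotheses of Lemma 4.1 can be met with $Q_s(\cdot,a)\in\frac12\mathcal Q_d$ and*

$$K=W^{2k+4},\qquad H=W,\qquad \Delta=W^{-4},\qquad\delta=\ell^{-L}.$$

*In addition, any two states of $\mathcal X_0$ differ by at least $1/W$ in some coordinate.*

*Proof.* Let $\eta=1/(4L\ell^2)$ and $\eta'=\eta/(1-\eta)\le2\eta$. Choose a prime $q$ with $2k/\eta\le q\le4k/\eta$. Then $q\le W$, and $\zeta=k/q$ satisfies $\zeta\le\eta/2$.

*Encoding the word.* Regard $\Sigma=\{0,\dots,\ell-1\}$ also as a subset of the field $\mathbb F_q$. Squared differences of letters are always computed in the integers. Let $s$ be uniform on $\Sigma^L$.

Fix distinct points $v_0,\dots,v_L\in\{0,1\}^k$. Let $p_s$ be the multilinear polynomial on $\mathbb F_q^k$ that equals $s_i$ at $v_i$ for $1\le i\le L$ and vanishes on the rest of $\{0,1\}^k$. Its total degree is at most $k$. An *equation* is a pair $E=(v,e)\in\mathbb F_q^k\times\mathbb F_q$, and its truth value is

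$$\chi_E=\mathbf 1\{p_s(v)=e\}.$$

The equation $E_0=(v_0,0)$ is true for every $s$.

*States and actions.* A state is a pair $(y,\lambda)$, where $y\in\Sigma^L$ is a guess and $\lambda$ is a label. Each label owns a non-empty set of actions, called its menu. The menus are disjoint and their union is $\mathcal A$.

Each action $a$ has a score $h_a(y)$, which also depends on $s$. It has a transition rule that depends only on $a$ and $y$, and that applies whatever the current label is. The guess $y$ is left unchanged unless we say otherwise. Let $U(y,\lambda)$ be the largest score in the menu of $\lambda$. Labels and their menus are arranged in levels $1,\dots,L+2$.

**Levels $j=1,\dots,L$: writing a letter.** There is a label $(E,j)$ for every equation $E$. Its menu has one action for each $b\in\Sigma$, with score

$$h_a(y)=\chi_E\Big(1-\eta\sum_{i<j}(y_i-s_i)^2-\eta(b-s_j)^2\Big).$$

The action replaces $y_j$ by $b$ and moves to the label $(E,j+1)$. Taking $b=s_j$ shows that

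$$U(y,(E,j))=\chi_E\Big(1-\eta\sum_{i<j}(y_i-s_i)^2\Big). \tag{6}$$

In particular, $U(y,(E,1))=\chi_E$. For $j<L$, the score of each action equals the value of $U$ at the next state.

**Level $L+1$: pointing to an error.** The menu of $(E,L+1)$ has one action $a$ for each $j\le L$ and $b\in\Sigma$. For $i\le L$ and $b',\sigma\in\Sigma$ define

$$\psi_{a,i,b'}(\sigma)=(b'-\sigma)^2+\mathbf 1\{i=j\}\big((b'-b)^2-\mathbf 1\{\sigma\ne b\}\big).$$

This number lies in $[0,2\ell^2]$, because if $\sigma\ne b$ then $b'$ differs from at least one of them. The score is

$$h_a(y)=\chi_E\Big(1-\eta'\sum_{i=1}^L\psi_{a,i,y_i}(s_i)\Big). \tag{7}$$

The sum in (7) equals $|y-s|^2+(y_j-b)^2-\mathbf 1\{s_j\ne b\}$. It is at least $|y-s|^2-1$, with equality when $b=y_j\ne s_j$. Consequently,

$$(1-\eta)\,U(y,(E,L+1))=\chi_E\big(1-\eta|y-s|^2\big)\qquad\text{if }y\ne s. \tag{8}$$

The action $a$ draws $i$ uniformly from $\{1,\dots,L\}$ and moves to the label $(a,i,y_i)$.

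**Level $L+2$: merging two checks into one.** Consider a label $(a,i,b')$, where $a$ belongs to the menu of $(E,L+1)$ and $E=(v,e)$. Put $\varphi=1-L\eta'\psi_{a,i,b'}$ on $\Sigma$ and $\varphi=0$ on the rest of $\mathbb F_q$. Then $0\le\varphi\le1$.

The menu has one action for each univariate polynomial $p$ over $\mathbb F_q$ of degree at most $k$. Define

$$g(p)=\mathbf 1\{p(0)=e\}\,\varphi(p(1)),\qquad p^*(z)=p_s\big(v+z(v_i-v)\big).$$

Let $\mathrm{agr}(p)$ be the fraction of $z\in\mathbb F_q$ with $p(z)=p^*(z)$. The score of the action $p$ is

$$g(p)\,\frac{\mathrm{agr}(p)-\zeta}{1-\zeta}. \tag{9}$$

The polynomial $p^*$ has degree at most $k$ and score $g(p^*)\ge0$. Any other $p$ agrees with it in at most $k$ places, and so has a non-positive score. Hence

$$U(y,(a,i,b'))=g(p^*)=\chi_E\big(1-L\eta'\psi_{a,i,b'}(s_i)\big). \tag{10}$$

Averaging (10) over $i$, with $b'=y_i$, gives exactly (7).

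The action $p$ draws $z$ uniformly from $\mathbb F_q$. With probability $g(p)$ it moves to the label $(E',1)$, where $E'=(v+z(v_i-v),\,p(z))$. Otherwise it moves to an absorbing label $\bot$. This label has level 1 and a single action, whose score is zero and which leads to $\bot$. By (6), the expected value of $U$ after the action $p$ is $g(p)\,\mathrm{agr}(p)$.

Note that no transition rule depends on $s$.

*Discounting.* Put $\mu_L=1-\eta$, $\mu_{L+2}=1/(1-\zeta)$, and $\mu_j=1$ for the other levels. By (6)–(10), an action $a$ of level $j$ with next state $(y',\lambda')$ satisfies

$$h_a(y)=o_a+\mu_j\,\mathbb E\big[U(y',\lambda')\,\big|\,s\big], \tag{11}$$

unless $j=L$ and $y'=s$. The constant $o_a$ equals $-\zeta g(p)/(1-\zeta)$ at level $L+2$ and is zero otherwise. It does not depend on $s$. For fixed $y$ and $a$, the exception has probability at most $\ell^{-L}$.

Define $\gamma$ by

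$$\gamma^{L+2}=\prod_j\mu_j=\frac{1-\eta}{1-\zeta}\le1-\frac\eta2 .$$

Then $1/(1-\gamma)\le2(L+2)/\eta\le W$. Set $w_1=1/2$ and $w_{j+1}=w_j\mu_j/\gamma$. The choice of $\gamma$ gives $w_{L+3}=w_1$. Since $\gamma^{L+2}\ge1-\eta$, all these weights lie in $(0,1]$.

*Embedding the labels.* There are $q^{k+1}$ equations and $q^{k+1}$ polynomials of degree at most $k$. Therefore

$$|\mathcal A|=2L\ell q^{k+1}+L^2\ell^2q^{2k+2}+1\le q^{2k+4}.$$

There are no more labels than actions, so we can identify the labels with distinct vectors in $\{0,\dots,q-1\}^{2k+4}$. For an action $a$ of level $j$ that is owned by the label $\lambda_a$, define

$$Q_s^\circ((y,\lambda),a)=w_jh_a(y)-3|\lambda-\lambda_a|^2 .$$

All scores lie in $[-1,1]$, so the maximum over $\mathcal A$ is attained in the menu of $\lambda$. It equals $U(y,\lambda)$ times the weight of the level of $\lambda$. An action of level $j$ leads either to the cyclically next level or to $\bot$, where $U=0$. Since $\gamma w_{j+1}=w_j\mu_j$, the reward (4) associated with $Q_s^\circ$ equals

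$$w_jo_a-3|\lambda-\lambda_a|^2$$

whenever (11) holds. This does not depend on $s$. In the exceptional case both $h_a(y)$ and $U(y',\lambda')$ equal $\chi_E$, so the reward differs from this value by at most $\eta$.

Represent the state $(y,\lambda)$ by $x=(y,\lambda)/q\in[0,1]^d$. The formulas above define $Q_s^\circ(\cdot,a)$ as a separable quadratic polynomial on the whole cube. For $0\le b<q$, the absolute values of the coefficients of $(qx_i-b)^2$ sum to at most $4q^2$. The corresponding sum is thus at most $2q^2$ for $h_a$, and at most $(24k+50)q^2\le q^3$ for $Q_s^\circ(\cdot,a)$. Hence $Q_s=Q_s^\circ/(2q^3)$ satisfies $Q_s(\cdot,a)\in\frac12\mathcal Q_d$, and (i) holds with $\delta=\ell^{-L}$.

Finally, start from $y=0$ and the label $(E_0,1)$. The best action writes $s_1$, which is uniform on $\Sigma$. Its advantage under $Q_s^\circ$ is at least $\eta/2\ge2/q$. Thus (ii) holds with $\Delta=W^{-4}$. □

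**Theorem 4.3.** *Let $d\ge14$, $k=\lceil\log_2d\rceil$ and $H\ge64d^3$. For the class $\mathcal Q_d$,*

$$m\big(H^{2k+4},\,H,\,H^{-4}/3\big)\ \ge\ \frac13\left(\frac H{64d^3}\right)^{d/2-k-2}.$$

*Proof.* Take $L=d-2k-4\ge2$ and $\ell=\lfloor (H/(16kL^2))^{1/2}\rfloor$. Then $\ell\ge2$, $\ell\ge(H/(64d^3))^{1/2}$ and $W\le H$. Apply Proposition 4.2 and Lemma 4.1. □

### 4.2. General Classes

We now return to an arbitrary state space and make two assumptions.

**Assumption A1** The class $\mathcal F$ is convex, satisfies $\mathcal F=-\mathcal F$, and contains the constant function 1.

**Assumption A2** There are $B\ge1$ and an integer $c\ge1$ such that $m(K,H,\varepsilon)\le(BKH/\varepsilon)^c$ for all $K,H\ge2$ and $0<\varepsilon\le1/2$.

Under A1, the function $c_0+\sum_ic_if_i$ belongs to $\mathcal F$ whenever $f_i\in\mathcal F$ and $|c_0|+\sum_i|c_i|\le1$.

We first show that if a few functions separate very many states, then suitable linear combinations of them map these states densely into a cube.

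**Lemma 4.4.** *Assume A1. Fix an integer $D\ge1$, let $n$ be sufficiently large in terms of $D$, and let $0<\kappa\le1/n$. Let $f_1,\dots,f_n\in\mathcal F$. Let $X\subset\mathcal X$ be a finite set of at least $\kappa^{-4D-4}$ points such that $\max_i|f_i(x)-f_i(y)|>1/n$ for all distinct $x,y\in X$. Then there is $g=(g_1,\dots,g_D)\in\mathcal F^D$ such that every point of $[0,n^{-2D-4}]^D$ is within distance $\kappa$ of $g(X)$.*

*Proof.* Below, $C_D$ and $c_D$ are positive constants that depend only on $D$. Put $\Phi=(f_1,\dots,f_n)/\sqrt n$. The points of $\Phi(X)$ have norm at most 1 and are at least $n^{-2}$ apart. Let $G$ be a $D\times n$ matrix of independent standard Gaussian variables, and define

$$\phi(\xi)=\frac1{|X|}\sum_{x\in X}e^{\mathrm i\langle\xi,G\Phi(x)\rangle},\qquad\xi\in\mathbb R^D .$$

Then

$$\mathbb E|\phi(\xi)|^2=\frac1{|X|^2}\sum_{x,y\in X}e^{-|\xi|^2|\Phi(x)-\Phi(y)|^2/2}\le\frac1{|X|}+e^{-|\xi|^2/(2n^4)} .$$

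Given $G$, let $p$ be the density of $G\Phi(x)+\kappa^2Z$, where $x$ is uniform on $X$ and $Z$ is an independent standard Gaussian vector. By Fourier inversion, the Lipschitz constant of $p$ is at most

$$\Lambda=\int|\xi|\,|\phi(\xi)|\,e^{-\kappa^4|\xi|^2/2}\,d\xi .$$

The preceding estimate gives

$$\mathbb E\Lambda\le C_D\big(|X|^{-1/2}\kappa^{-2D-2}+n^{2D+2}\big)\le2C_Dn^{2D+2}.$$

By Markov's inequality we can fix $G$ so that

$$\Lambda\le8C_Dn^{2D+2},\qquad \frac1{|X|}\sum_{x\in X}|G\Phi(x)|^2\le4D,\qquad\sum_{i,j}G_{ij}^2\le4Dn .$$

The second moment of $p$ is then at most $5D$, so at least half of its mass lies in the ball of radius $\sqrt{10D}$ about the origin. This ball therefore contains a point $u_0$ with $p(u_0)\ge2c_D$. For large $n$, the bound on $\Lambda$ gives $p\ge c_D$ on $u_0+[0,n^{-2D-3}]^D$.

If $u$ is farther than $\kappa$ from $G\Phi(X)$, then $p(u)\le\kappa^{-2D}e^{-1/(2\kappa^2)}$, which is less than $c_D$ for large $n$. So every point of this cube is within $\kappa$ of $G\Phi(X)$.

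Take $g=(G\Phi-u_0)/n$. In each component the absolute values of the coefficients sum to at most $(2\sqrt{Dn}+\sqrt{10D})/n\le1$. Thus $g\in\mathcal F^D$. □

**Proposition 4.5.** *Assume A1 and A2. There are positive integers $c_1$ and $n_1$, depending only on $c$, with the following property. For every integer $n\ge\max(B,n_1)$ and every set of at most $n$ functions from $\mathcal F$, the space $\mathcal X$ can be partitioned into at most $n^{c_1}$ cells so that each of the functions varies by at most $2/n$ on each cell.*

*Proof.* Choose $k$ such that $L=2^k-1$ exceeds $c(6k+30)$. Put $d=L+2k+4$ and $D=2d$, and let

$$\ell=n^{2D+4},\qquad\kappa=\ell^{-L-14},\qquad c_1=(2D+4)(L+14)(4D+4).$$

Thus $n^{c_1}=\kappa^{-4D-4}$. Take $n_1$ so large that Lemma 4.4 applies and $W=16kL^2\ell^2\le\ell^3$. Pad the given functions with zeros to obtain $f_1,\dots,f_n$.

Suppose that these functions separate $n^{c_1}$ states as in Lemma 4.4, and let $g$ be the resulting map. For each state $x\in[0,1]^d$ used in Proposition 4.2, choose $\iota(x)\in\mathcal X$ with

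$$\big|g(\iota(x))-\ell^{-1}(x_1,\dots,x_d,x_1^2,\dots,x_d^2)\big|\le\kappa .$$

The map $\iota$ is injective because $1/(\ell W)>2\kappa$, so it transports the transitions to $\mathcal X$. In the formula for $Q_s(\cdot,a)$, replace the monomials $1,x_i,x_i^2$ by $1/\ell,g_i,g_{d+i}$, respectively. This gives functions $Q'_s(\cdot,a)\in\frac12\mathcal F$ with

$$|Q_s'(\iota(x),a)-Q_s(x,a)/\ell|\le\kappa .$$

By (5), Lemma 4.1 applies to $Q'_s$ with $\delta=\ell^{-L}/3$ and $\Delta=3\ell^{-14}$. Since $B\le\ell$, Assumption A2 gives

$$\ell^L\le m\big(\ell^{6k+12},\ell^3,\ell^{-14}\big)\le\ell^{c(6k+30)},$$

contrary to the choice of $L$.

Hence a maximal separated set has fewer than $n^{c_1}$ points. Assign every state to a point of this set from which it differs by at most $1/n$ in each $f_i$. This defines the required partition. □

Proposition 4.5 does not yet bound $N$, since different pairs of states may be separated by different functions. We show next that in this situation the class contains many functions that are nearly multiples of point indicators.

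**Proposition 4.6.** *Assume A1 and A2, and let $\tau\ge6$ be an integer. There are $C_1$ and $n_2$, depending only on $c$ and $\tau$, with the following property. If $n\ge\max(B,n_2)$ is an integer and $N(1/n)>n^{C_1}$, then there are states $z_i$ and functions $h_i\in\mathcal F$, for $1\le i\le n^\tau$, such that*

$$h_i(z_i)=n^{-4},\qquad |h_i(z_j)|\le n^{-\tau}\quad(j\ne i). \tag{12}$$

*Proof.* Throughout, $n\ge n_1$ is large in terms of $c$ and $\tau$. Put

$$\delta=n^{-\tau},\quad\beta=n^{-\tau-5},\quad n'=n^{\tau+6},\quad\Gamma=(n')^{2c_1},\quad J=n^2(16\Gamma)^\tau .$$

Choose $C_1$ such that $J^{c_1}\le n^{C_1}$ for all $n\ge16$.

*Step 1: a triangular system.* We construct *items* $(x_k,y_k,f_k)$, for $1\le k\le J$, with $f_k\in\mathcal F$ and

$$|f_k(x_k)-f_k(y_k)|>1/n,\qquad|f_i(x_k)-f_i(y_k)|\le\delta\quad(i<k). \tag{13}$$

Given the first $k-1$ items, apply Proposition 4.5 to their functions, with $J$ in place of $n$. There are at most $J^{c_1}$ cells, and the functions vary by at most $2/J\le\delta$ on each. Since $N(1/n)>J^{c_1}$, some cell contains states $x_k,y_k$ with $\rho(x_k,y_k)>1/n$. This gives the next item. We identify items with their indices.

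*Step 2: a tree of items.* A *0-tree* is a set of $n^2$ items. A *$(j+1)$-tree* is a union of $n$ disjoint $j$-trees, called its branches, with the following property. Each branch has an anchor item $o$, not necessarily in the tree, such that

$$|f_i(x_k)-f_i(x_o)|\le\delta/2\quad\text{and}\quad|f_i(y_k)-f_i(y_o)|\le\delta/2 \tag{14}$$

for every $k$ in the branch and every $i$ in another branch.

We claim that, for $j\le\tau$, every set $I$ of at least $n^2(16\Gamma)^j$ items contains a $j$-tree. This is clear for $j=0$. Let $j\ge1$ and assume the claim for $j-1$.

Call two states $z,z'$ that occur in the items *far* if $|f_i(z)-f_i(z')|>\delta/2$ for more than $\beta|I|$ indices $i\in I$. Sample $n'$ indices independently and uniformly from $I$. The sample contains no such index for a given far pair with probability at most $e^{-\beta n'}=e^{-n}$. Since $4J^2e^{-n}<1$, some sample contains one for every far pair. Apply Proposition 4.5 to the functions of this sample, with $n'$ in place of $n$. As $2/n'\le\delta/2$, no cell contains a far pair.

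Classify the items $k\in I$ by the cells of $x_k$ and $y_k$. There are at most $\Gamma$ classes. Cut each class into blocks of exactly

$$u=\lfloor|I|/(2\Gamma)\rfloor\ge|I|/(4\Gamma)$$

items, and discard the remainders. The number $p$ of blocks satisfies $pu\ge|I|/2$, so $p\ge\Gamma\ge n$. Choose an anchor in each block.

Call an ordered pair $(i,k)$ of retained items *bad* if (14) fails for the anchor of the block of $k$. For each $k$ there are at most $2\beta|I|\le4\beta pu$ bad pairs $(i,k)$, so there are at most $4\beta p^2u^2$ in all. Select $n$ distinct blocks uniformly at random. Two given blocks are both selected with probability at most $n^2/p^2$. We can therefore fix a selection with at most $4\beta n^2u^2$ bad pairs between different selected blocks.

Say that two items in different selected blocks *conflict* if they form a bad pair in either order. Delete every item with more than $8\beta n^2u$ conflicts. This removes at most $u/2$ items from each block.

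Now treat the selected blocks in turn, choosing one branch in each. From the current block, delete the items that conflict with an item of an earlier branch. The earlier branches contain at most $n^{\tau+2}$ items, so at most $8\beta n^{\tau+4}u\le u/4$ items are deleted. At least $u/4\ge|I|/(16\Gamma)$ items remain. By the induction hypothesis they contain a $(j-1)$-tree, which we take as the next branch. The $n$ branches have no conflicts, and the claim follows.

*Step 3: cancellation.* By the claim, the $J$ items contain a $\tau$-tree. It consists of $n^\tau$ disjoint 0-trees, which we call leaves. Fix a leaf $S$. The items of the tree outside $S$ are partitioned into at most $\tau n$ branches, namely the siblings of $S$ and of its ancestors. The anchors of these branches involve at most $2\tau n$ states.

For each subset of $S$, sum its functions and evaluate the sum at these states. This gives $2^{n^2}$ vectors with entries in $[-n^2,n^2]$. For large $n$,

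$$2^{n^2}>(4n^2/\delta+1)^{2\tau n},$$

so the vectors of two distinct subsets differ by at most $\delta/2$ in every entry. Subtracting them gives coefficients $e_i\in\{-1,0,1\}$, not all zero, such that

$$h=n^{-2}\sum_{i\in S}e_if_i\in\mathcal F$$

satisfies $|h|\le\delta/2$ at the anchor states. By (14), $|h|\le\delta$ at both states of every item of the tree outside $S$.

Let $k$ be the largest index with $e_k\ne0$. By (13),

$$|h(x_k)-h(y_k)|\ge n^{-3}-\delta\ge2n^{-4}.$$

Thus $|h(z)|\ge n^{-4}$ for $z=x_k$ or for $z=y_k$. Multiply $h$ by a number in $[-1,1]$ so that $h(z)=n^{-4}$. Doing this for every leaf proves (12). □

**Theorem 4.7.** *For every integer $c\ge1$ there is a number $C$, depending only on $c$, such that Assumptions A1 and A2 imply*

$$N(\varepsilon)\le(B/\varepsilon)^C\qquad\text{for all }0<\varepsilon\le1/2 .$$

*Moreover, in every realizable MDP with $|\mathcal A|\le K$ and $1/(1-\gamma)\le H$, the on-line algorithm of Section 3 then returns an $\varepsilon$-optimal policy with probability at least $2/3$, using at most $(BH/\varepsilon)^C$ basis points and $(BKH/\varepsilon)^C$ transitions.*

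*Proof.* Put $\tau=9c+1$, and let $n\ge B$ be an integer that is sufficiently large in terms of $c$. Suppose that $N(1/n)>n^{C_1}$. Proposition 4.6 gives $n^\tau$ states and functions satisfying (12). The states are necessarily distinct.

Choose $e$ with $2^{e+1}\le n^\tau<2^{e+2}$. For large $n$ we have $e+1\le n/2$. Assign one of the states, with its function $h_v$, to each node $v$ of a complete binary tree of depth $e$. The start state is the root, the two actions lead to the two children, and the leaves are absorbing. Put $\gamma=1-1/n$, so that $\gamma^e\ge1/2$.

Let $s$ be a uniformly chosen leaf, reached along the nodes $v_0,\dots,v_e$ by the actions $a_0,\dots,a_{e-1}$. Define

$$Q_s(\cdot,a)=\frac1n\Big(h_{v_e}+\sum_{j<e}\gamma^{e-j}\,\mathbf 1\{a=a_j\}\,h_{v_j}\Big)\in\tfrac12\mathcal F .$$

If the off-diagonal values in (12) were zero, the rewards (4) would vanish at every node except $s$. Conditions (i) and (ii) of Lemma 4.1 would then hold with $\bar r=0$, $\delta=2^{-e}\le4n^{-\tau}$ and $\Delta=n^{-5}/2$. The actual off-diagonal values change $Q_s$ by at most $n^{-\tau}/2$. By (5), the conditions hold with $\delta=5n^{-\tau}$ and $\Delta=3n^{-6}$. Therefore

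$$n^{9c+1}/15\le m(2,n,n^{-6})\le(2Bn^7)^c\le n^{9c},$$

which is false for $n>15$.

We have shown that $N(1/n)\le n^{C_1}$ for every integer $n\ge\max(B,n_0)$, where $n_0$ and $C_1$ depend only on $c$. Take $n=\lceil n_0B/\varepsilon\rceil$. Since $B/\varepsilon\ge2$, the constants can be absorbed into the exponent, and this proves the first assertion. The second follows from Theorem 3.1 after enlarging $C$. □

## 5. Consequences

### 5.1. A Characterization of Polynomial Learnability

**Corollary 5.1.** *Let $(\mathcal X_B,\mathcal F_B)$, $B=1,2,\dots$, be classes satisfying A1. The following statements are equivalent.*

*(a) Realizable MDPs can be learned by informed learners from a number of transitions polynomial in $B,K,H$ and $1/\varepsilon$.*

*(b) The packing numbers of $\mathcal X_B$ in the pseudometric induced by $\mathcal F_B$ are bounded by a polynomial in $B$ and $1/\varepsilon$.*

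*(c) Realizable MDPs are learned by the on-line algorithm of Section 3 from a number of transitions polynomial in $B,K,H$ and $1/\varepsilon$.*

*Proof.* Theorem 4.7 shows that (a) implies (b), and Theorem 3.1 shows that (b) implies (c). An informed learner can imitate an on-line learner, so (c) implies (a). □

For these classes, knowing the transitions and being able to revisit states do not enlarge what can be learned from polynomially many samples.

The criterion is easy to apply to linear architectures. Let $\phi$ be a feature map with entries in $[-1,1]$, and let $\mathcal F$ consist of the functions $w_0+\langle w,\phi\rangle$ with $|w_0|+\|w\|_1\le1$. Then $\rho(x,y)=\|\phi(x)-\phi(y)\|_\infty$.

For example, let the feature vectors be all binary vectors of length $B$ with $j(B)\le B/2$ ones. Polynomial learning is then possible exactly when $j(B)$ is bounded.

As a second example, take $\mathcal X=[0,1]^{\mathbb N}$ and $\phi_i(x)=a_ix_i$ with $0<a_i\le1$. Here $N(\varepsilon)$ grows faster than every power of $1/\varepsilon$. No polynomial bound holds, however quickly the $a_i$ tend to zero.

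### 5.2. The Exponent for Quadratics

For $\mathcal Q_d$ we have $\rho(x,y)\le2\|x-y\|_\infty$, so $N(\varepsilon)\le\lceil2/\varepsilon\rceil^d$. Theorem 3.1 then gives a bound of the form

$$m(K,H,\varepsilon)\le C_d\,K^2\,(H/\varepsilon)^{e}$$

with $e=d+4$. For $d\ge14$, substituting the parameters of Theorem 4.3 and letting $H$ grow shows that every bound of this form has

$$e\ge d/10-\lceil\log_2d\rceil-2 .$$

The best exponent is thus of order $d$. Knowing that each action's value is a polynomial with $2d+1$ coefficients improves the exponent achieved by a grid by at most a constant factor.

## 6. Related Work

Szepesvári and Smart (2004) prove almost sure convergence of Q-learning with interpolative non-expansions under a fixed exploration policy. They allow finitely many changes of the basis, and their experiments insert basis points by a distance threshold without changing the value at the new point. Our algorithm takes this insertion rule from them, and adds optimism and restarts. Finite-sample analyses of related local methods are due to Shah and Xie (2018), Sinclair et al. (2019) and Dong et al. (2019). The last paper restricts only $Q^*$ and is the closest to Theorem 3.1. These works show that small covers are sufficient. Our contribution is the converse.

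The closest lower bounds concern linearly realizable $Q^*$ in finite-horizon problems with $d$ state-action features. Weisz et al. (2021) obtained a bound of $2^{\Omega(\min(d,H))}$ using exponentially many actions. Wang et al. (2021) obtained an exponential on-line bound in the presence of a constant action gap. Weisz et al. (2022) proved a bound of $2^{\Omega(\min(d^{1/4},H^{1/2}))}$ with about $\min(d^{1/4},H^{1/2})$ actions. From their construction we borrow the idea of a state that stores a guess, with a value that is a polynomial in the distance to a hidden vector.

These bounds use specially designed features, and they remain bounded when $d$ is fixed. Theorem 4.3 has an exponent that grows with $d$, and Theorem 4.7 applies to every class satisfying A1. The parameterizations differ: those papers share one weight vector among the actions, while we allow a separate function for each action.

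Positive results beyond covering use further assumptions, such as deterministic systems (Wen & Van Roy, 2017) or strong coverage of the transitions by the data (Xie & Jiang, 2021). Foster et al. (2021) bound the complexity of general interactive problems through a minimax quantity defined on a class of models. Our criterion is a metric property of the value class alone.

Several of our tools are classical. Multilinear extensions, and the reduction of two evaluation claims to one by restriction to a line, come from interactive proofs (Babai et al., 1991; Goldwasser et al., 2015). Lemma 4.4 is a discrete form of the Fourier method for random projections (Kaufman, 1968; Peres & Schlag, 2000). Hiding a reward at a leaf of a tree is standard (Kearns et al., 2002; Du et al., 2020).

In Proposition 4.6, Step 1 parallels the switch matrices of Hons (2025). Step 2 follows the recursive method of Erdős and Hajnal (1989) and of Fox et al. (2019), and Step 3 is the pigeonhole argument of Siegel's lemma. Polynomial Ramsey theorems for binary matrices of bounded VC dimension appear in Hons (2025) and in *Shattering, stars, and thresholds* (2026). Our matrices are real-valued, and we rely on being able to form linear combinations of their rows.

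## 7. Conclusions

For symmetric convex value classes that contain the constant 1, with a separate function for each action, realizability of $Q^*$ permits polynomial sample complexity exactly when the induced metric has polynomial packing numbers. Whenever this is the case, an optimistic form of interpolation-based Q-learning attains a polynomial bound.

The result has several limits. The hard instances of Section 4.1 use a polynomially growing number of actions, and we make no claim of equivalence for a fixed number of actions. The lower bounds do not cover learners that can sample states unreachable from the start state. The exponent $C$ given by our proof is much larger than $c$, and we do not know whether it can be made proportional to $c$. Finally, the results concern samples only, and the cost of evaluating $\rho$ depends on the class.

## References

Babai, L., Fortnow, L., & Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, *1*, 3–40.

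Dong, S., Van Roy, B., & Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

Du, S. S., Kakade, S. M., Wang, R., & Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *Proc. of ICLR*.

Erdős, P., & Hajnal, A. (1989). Ramsey-type theorems. *Discrete Applied Mathematics*, *25*, 37–52.

Foster, D. J., Kakade, S. M., Qian, J., & Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Fox, J., Pach, J., & Suk, A. (2019). Erdős–Hajnal conjecture for graphs with bounded VC-dimension. *Discrete & Computational Geometry*, *61*, 809–829.

Goldwasser, S., Kalai, Y. T., & Rothblum, G. N. (2015). Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, *62*(4).

Gordon, G. J. (1995). Stable function approximation in dynamic programming. *Proc. of ICML* (pp. 261–268).

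Hons, T. (2025). A polynomial Ramsey statement for bounded VC-dimension. arXiv:2502.20461.

Jin, C., Allen-Zhu, Z., Bubeck, S., & Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS 31*.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, *15*, 153–155.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, *49*, 193–208.

Peres, Y., & Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, *102*, 193–251.

Shah, D., & Xie, Q. (2018). Q-learning with nearest neighbors. *NeurIPS 31*.

*Shattering, stars, and thresholds* (2026). arXiv:2612.37345.

Sinclair, S. R., Banerjee, S., & Yu, C. L. (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151.

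Szepesvári, C., & Smart, W. D. (2004). Interpolation-based Q-learning. *Proc. of ICML*.

Tsitsiklis, J. N., & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, *22*, 59–94.

Wang, Y., Wang, R., & Kakade, S. M. (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS 34*.

Weisz, G., Amortila, P., & Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Proc. of ALT*.

Weisz, G., Szepesvári, C., & György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *Proc. of ALT*.

Wen, Z., & Van Roy, B. (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*, *42*, 762–782.

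Xie, T., & Jiang, N. (2021). Batch value-function approximation with only realizability. *Proc. of ICML*.
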